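# Sparse Random Block Matrices: an Obstruction to Closed Forms, and Two Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limiting resolvent of a sparse random block matrix with Erdős–Rényi structure satisfies no algebraic differential equation if the average degree is finite and the i.i.d. blocks are nonzero, with tails lighter than every Gaussian. This covers bounded blocks of any fixed dimension, and GOE or GUE blocks in the limit of infinite dimension.

For rotation invariant blocks, under a uniform version of the tail condition, the degree may also diverge. An equation can then exist only if all crossing partitions disappear from the moments.

Two solvable ensembles, in which crossing partitions do contribute, show that neither the tail condition nor the invariance can be dropped. Gaussian blocks of a fixed finite dimension are not settled.

## 1. Introduction

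Few ensembles of sparse random matrices have been solved exactly. For the adjacency matrix of the Erdős–Rényi graph, all the moments follow from recursions [2], [3], the spectrum is unbounded [4], and each order of the expansion in the inverse degree is algebraic [5]. No formula for the resolvent has come out of this information.

This paper concerns the $Nd\times Nd$ block matrix

$$A_{ij}=A_{ji}=\alpha_{ij}X_{ij}\quad(i<j),\qquad A_{ii}=0. \tag{1.1}$$

The variable $\alpha_{ij}$ is $1$ with probability $Z/N$ and $0$ otherwise. The blocks are copies of a real symmetric or complex Hermitian $d\times d$ matrix $X$ with finite moments. All these variables are independent. The objects of interest are

$$\mu_p=\lim_{N\to\infty}\frac1{Nd}\langle\operatorname{tr}A^p\rangle,\qquad f(x)=\sum_{n\ge0}\mu_{2n}x^{2n}, \tag{1.2}$$

possibly after a further limit in $d$ and $Z$.

Cicuta and Pernici [1] write the moments as sums over a set $S_1$ of closed walks on trees. In certain limits only the subset $S_2$ of non-crossing walks survives, and the sum can be done. Rank-one projectors with $Z/d$ fixed, for instance, give a cubic equation [6], [7]. For GOE or GUE blocks with $d\to\infty$ and $Z$ fixed, crossing walks remain, and the computation in [1] stops at $\mu_{22}$. That paper ends by noting the lack of a solved ensemble governed by all of $S_1$. The related works [8], [9] treat universality and corrections around $S_2$.

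We ask whether a closed form can exist at all. Call $f$ *differentially algebraic* if

$$F(x,f,f',\dots,f^{(r)})=0 \tag{1.3}$$

for a nonzero polynomial $F$ in $f,\dots,f^{(r)}$ whose coefficients are convergent power series in $x$. Already with polynomial coefficients, such equations cover the algebraic, elementary, hypergeometric, elliptic and Painlevé functions, together with their integrals, compositions and inverses.

For the unweighted graph the spectral measure has dense atoms [10]. This rules out algebraic and linear equations. It does not rule out nonlinear ones, and the argument is not available for continuous spectra. The results closest in spirit to ours are Klazar's theorem on the Bell numbers [11] and its extensions [12]. They start from a difference equation, which is not known here. We use the growth of the moments instead.

Section 2 compares the moments with those of a single star, for any law of the blocks. Section 3 shows that (1.3) is impossible for nonzero blocks at bounded $Z$, under the tail condition (2.3). Section 4 allows $Z\to\infty$ for invariant blocks obeying (2.3), and proves that (1.3) forces $S_2$ to dominate. Within this class, the division observed in [1] is therefore unavoidable.

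Section 5 applies these results and constructs the two examples. The first has small $Z$, scalar weights with a Gaussian tail, and an elementary spectral density. The second has bounded non-invariant blocks and $Z\to\infty$. Two lemmas are proved in the Appendix.

## 2. The moments and the walks on a star

### 2.1 Closed walks on the Poisson tree

Let $\tau$ be the normalized trace. A closed walk on a tree with $l$ distinct edges is recorded by a word $\gamma$ in independent copies $X_1,\dots,X_l$ of $X$. The odd moments vanish, and [1]

$$\mu_{2n}=\sum_{\gamma\in S_1,\ |\gamma|=2n}\operatorname{wt}(\gamma),\qquad \operatorname{wt}(\gamma)=Z^l\langle\tau\gamma\rangle . \tag{2.1}$$

A word is *crossing* if it has a subsequence $X_i,X_j,X_i,X_j$ with $i\ne j$.

Let $T$ be the Galton–Watson tree with root $o$, Poisson$(Z)$ offspring, and an independent block on each edge. A rooted tree with $l$ edges has on average $Z^l$ embeddings in $T$ that preserve the root. Hence

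$$\mu_{2n}=\big\langle\tau\,(A_T^{2n})_{oo}\big\rangle , \tag{2.2}$$

where $A_T$ is the block adjacency matrix of $T$.

To treat all limits together, an *ensemble* will mean a sequence of triples $(d,Z,\text{law of }X)$ along which every $\mu_{2n}$ converges, with $\lim\mu_2>0$. The sequence may be constant, and $f$ is formed with the limiting moments. The ensemble is *light* if

$$K(s):=\limsup\, Z\,\big\|\langle e^{sX^2}-1\rangle\big\|<\infty\qquad\text{for every }s>0 . \tag{2.3}$$

For a constant sequence this says that $\langle e^{s\|X\|^2}\rangle<\infty$ for every $s$. We also define

$$\xi=\limsup\, Z\,\big\langle(\tau X^2)^2\big\rangle . \tag{2.4}$$

It is finite for light ensembles. Since $Z\langle(\tau X^2)^2\rangle\ge\mu_2^2/Z$, it is positive whenever $Z$ stays bounded.

### 2.2 Comparison with a star

Let $c$ run over the children of the root, with blocks $X_c$ and subtrees $T_c$. Put $W=\sum_cX_c^2$, and let $C_n$ be the Catalan numbers. The upper bound below is an analogue of Buchholz's operator Khintchine inequality [13].

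**Lemma 1.** *For every $d$, $Z$ and law of $X$,*

$$\langle\tau W^n\rangle\le\mu_{2n}\le C_n\langle\tau W^n\rangle . \tag{2.5}$$

*Proof.* Truncate $T$ at depth $n\ge1$. Then $(A_T^2)_{oo}=W$. The lower bound follows from Jensen's inequality $(e,A_T^{2n}e)\ge(e,A_T^2e)^n$, summed over an orthonormal eigenbasis of $W$.

For the upper bound, sort the walks by their sequence of depths, which is a Dyck path $\pi$. Let $R_\pi$ be the sum of the matrix products of the walks with profile $\pi$. For a matrix-valued function $R$ of the tree, define

$$\Phi(R)=\sum_cX_c\,R(T_c)\,X_c .$$

If the successive excursions of $\pi$ have interiors $\pi_1,\dots,\pi_j$, then

$$R_\pi=\Phi(R_{\pi_1})\cdots\Phi(R_{\pi_j}),\qquad R_\emptyset=1. \tag{2.6}$$

With $\|R\|_p=\langle\tau|R|^p\rangle^{1/p}$, we claim that

$$\|\Phi(R)\|_{n/(k+1)}\le\|W\|_n\,\|R\|_{n/k},\qquad 0\le k\le n-1. \tag{2.7}$$

For $k=0$, the polar decomposition of the row $(X_c)_c$ gives $\Phi(R)=W^{1/2}R'W^{1/2}$ with $\|R'\|\le\|R\|_\infty$, and Hölder's inequality applies.

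For $k=n-1$, use $\tau|XRX|\le\frac12\tau\big(X^2(|R|+|R^*|)\big)$. The independence of $X_c$ and $T_c$ gives

$$\|\Phi(R)\|_1\le\tfrac12\tau\big(\langle W\rangle\langle|R|+|R^*|\rangle\big)\le\|W\|_n\|R\|_{n/(n-1)} .$$

The other values of $k$ follow from the Riesz–Thorin theorem for non-commutative $L^p$ spaces [14], applied to the linear map $\Phi$.

By (2.6), (2.7), Hölder's inequality and induction,

$$\|R_\pi\|_{n/k}\le\|W\|_n^k\qquad\text{if }\pi\text{ has length }2k\le2n. \tag{2.8}$$

Take $k=n$ and sum over the $C_n$ paths. ∎

### 2.3 The growth of the limiting moments

**Lemma 2.** *For a light ensemble, $\mu_{2n}^{1/n}=o(n)$. If also $\xi>0$, there is $c>0$ such that $\mu_{2n}^{1/n}\ge c\,n/\log n$ for large $n$.*

*Proof.* We argue as in [15]. By the Golden–Thompson inequality, each additional child multiplies $\langle\tau e^{sW}\rangle$ by at most $\|\langle e^{sX^2}\rangle\|$. The Poisson average gives

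$$\langle\tau e^{sW}\rangle\le\exp\big(Z\|\langle e^{sX^2}-1\rangle\|\big). \tag{2.9}$$

By (2.5), the limiting moments satisfy $\mu_{2n}\le(4/s)^n\,n!\,e^{K(s)}$ for every $s$. This is the first assertion.

Next, $\tau W^n\ge(\tau W)^n$. The compound Poisson variable $\tau W$ has cumulants $\kappa_k=Z\langle(\tau X^2)^k\rangle$. They are log-convex in $k$, so $\kappa_k\ge\kappa_1(\kappa_2/\kappa_1)^{k-1}$.

Pass to a subsequence with $\kappa_2\to\xi$, and put $\delta=\xi/\mu_2$. The lower bounds tend to the cumulants of $\delta D$, where $D$ is Poisson with mean $b=\mu_2/\delta$. Moments are polynomials with positive coefficients in the cumulants. Hence, for every integer $k\ge1$,

$$\mu_{2n}\ge\delta^n\langle D^n\rangle\ge\delta^ne^{-b}\,b^k\,k^{n-k}.$$

Choose $k=\lceil n/\log n\rceil$. ∎

By Carleman's criterion, the moments of a light ensemble determine a unique symmetric spectral measure $\rho$.

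## 3. The generating function

Solutions of (1.3) cannot grow at the rate just found. The reason belongs to the theory of divergent solutions of Maillet, Ramis, Malgrange and Sibuya, see [16], [17]. We claim no novelty for the following form of it. A direct proof, which uses their Newton polygon idea, is in the Appendix. Write $\vartheta=t\,d/dt$.

**Lemma 3.** *Let $y=\sum y_nt^n$, with $y_0=1$ and $|y_n|^{1/n}=o(n)$. Suppose that $F(t,y,\vartheta y,\dots,\vartheta^ry)=0$ for a nonzero polynomial $F$ with convergent coefficients. Then $|y_n|^{1/n}=O(n^\sigma)$ whenever $r/(r+1)<\sigma<1$.*

**Theorem 1.** *If an ensemble is light and $\xi>0$, then $f$ is not differentially algebraic. This holds in particular for every light ensemble with bounded $Z$.*

*Proof.* Suppose (1.3) holds. Rewrite it with the derivative $x\,d/dx$, and split its coefficients into even and odd parts. Since $f$ is even, this gives two equations, at least one of them nontrivial. Thus $y(t)=\sum\mu_{2n}t^n$ satisfies an equation as in Lemma 3. The first part of Lemma 2 allows us to apply Lemma 3, and its conclusion contradicts the second part. ∎

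Under the same hypotheses there are three consequences.

*The resolvent.* The function $g(z)=\int d\rho(\lambda)/(z-\lambda)$ satisfies no algebraic differential equation with coefficients meromorphic at infinity. Indeed, $g$ has the asymptotic expansion $z^{-1}f(1/z)$ on the imaginary axis, and this expansion may be differentiated term by term.

*The free cumulants.* Define $a$ by the transform used in [1],

$$f(x)=1+a\big(xf(x)\big). \tag{3.1}$$

The substitution $u=xf(x)$ identifies the fields $\mathbb C(u,a,a',\dots)$ and $\mathbb C(x,f,f',\dots)$. An equation with polynomial coefficients exists exactly when the transcendence degree is finite. So $a$ has such an equation if and only if $f$ does, and here neither does.

*The density.* On no half-line $(\lambda_0,\infty)$ does $\rho$ solve a nonzero linear differential equation with polynomial coefficients. Suppose it did. Take a smooth $\chi$ supported in the positive part of that half-line and equal to $1$ near infinity, and put $b_n=\int\chi\lambda^n\,d\rho$. Testing the equation on $\chi\lambda^n$ gives a finite sum $\sum_jp_j(n)b_{n+j}=O(C^n)$, with polynomials $p_j$ not all zero. Hence $B(x)=\sum b_nx^n$ is differentially algebraic. So is $f$, because $f(x)-B(x)-B(-x)$ converges.

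## 4. Invariant blocks and non-crossing partitions

Call an ensemble *invariant* if the law of $X$ is unchanged by conjugation with $O(d)$ in the real case, or with $U(d)$ in the complex case. Nothing is assumed about the rank, or about the relative size of $d$ and $Z$.

**Theorem 2.** *For a light invariant ensemble the following are equivalent:*

1. *$\xi=0$;*
2. *the weight of every crossing word in $S_1$ tends to $0$;*
3. *the weight of $X_1^2X_2^2X_1^2X_2^2$ tends to $0$.*

*If they fail, $f$ is not differentially algebraic. If they hold, $f$ solves (3.1) with*

$$a(x)=\sum_{k\ge1}x^{2k}\lim Z\langle\tau X^{2k}\rangle . \tag{4.1}$$

*In the latter case $f$ converges if the blocks are uniformly bounded.*

*Proof.* Clearly 2 implies 3. Next,

$$\tau(X_1^2X_2^2X_1^2X_2^2)=\tau\big((X_1X_2^2X_1)^2\big)\ge\big(\tau(X_1^2X_2^2)\big)^2 .$$

The average of $\tau(X_1^2X_2^2)$ over conjugations of $X_2$ is $\tau X_1^2\,\tau X_2^2$. By Jensen's inequality, the weight in 3 is at least $\big(Z\langle(\tau X^2)^2\rangle\big)^2$. So 3 implies 1.

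Now assume $\xi=0$. Put $t_k=\tau|X|^k$. By (2.3), $Z\langle t_{2k}\rangle$ is bounded for each $k\ge1$. The Cauchy–Schwarz inequality therefore gives

$$Z\big\langle t_2\,t_{2n-4}^{1/2}\big\rangle\to0\qquad(n\ge4). \tag{4.2}$$

*Reduction of the word.* Suppose a nonempty proper interval of $\gamma$ contains all occurrences of its letters. By invariance its average is a multiple of the identity. The weight then factorizes into the weights of two shorter words of $S_1$, and one of them is crossing if $\gamma$ is. We may thus restrict attention to words with no such interval. The non-crossing ones are the powers $X^{2k}$, whose weights are bounded.

In a crossing word of this kind, each letter $X_j$ occurs $n_j\ge4$ times. Indeed, if an edge is used only twice, the excursion through it contains all occurrences of its letters, and so does its interior. The word would have to be $X^2$.

Passing to subsequences, we may assume that $d$ is bounded or tends to infinity.

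*Bounded $d$.* We have $|\operatorname{wt}(\gamma)|\le\prod_jZ\langle\|X\|^{n_j}\rangle$ and $\|X\|^n\le d^{3/2}t_2t_{2n-4}^{1/2}$. The weight tends to zero by (4.2).

*Diverging $d$.* The Weingarten formula [18] expresses the average of $\tau\gamma$ over independent conjugations as

$$\sum_{\lambda_1,\dots,\lambda_l}c_{\lambda_1\dots\lambda_l}(d)\prod_{j=1}^l\prod_{k\in\lambda_j}\tau X_j^k , \tag{4.3}$$

where $\lambda_j$ runs over the integer partitions of $n_j$. By asymptotic freeness [18], this polynomial tends to the one giving the mixed moment of free variables. The convergence is coefficientwise, since the limiting moment vectors fill an open set.

The free mixed moment is a sum of products of free cumulants, over the non-crossing partitions that refine the partition by letters [19]. For crossing $\gamma$, each of these splits some letter. Hence the coefficient of $\prod_j\tau X_j^{n_j}$ in (4.3) tends to zero.

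In every other term some $\lambda_j$ has at least two parts. The log-convexity of $t_k$ gives

$$\prod_{k\in\lambda_j}t_k\le t_1t_{n_j-1}\le t_2\,t_{2n_j-4}^{1/2}.$$

After averaging and multiplying by $Z$, this factor tends to zero by (4.2). Each remaining factor is at most $Z\langle t_{n_i}\rangle$, which is bounded. So 1 implies 2.

If the conditions fail, Theorem 1 applies. If they hold, (2.1) reduces to the sum over non-crossing partitions with even parts, with weights $\prod_jZ\langle\tau X^{n_j}\rangle$. This is the triangular relation between moments and free cumulants, so the limits in (4.1) exist and (3.1) holds. For uniformly bounded blocks $a$ converges, and then so does $f$, by the implicit function theorem. ∎

## 5. Particular matrix ensembles

### 5.1 Bounded blocks, and GOE or GUE blocks

Theorem 1 applies to every bounded nonzero law, at any fixed $d$ and $Z>0$. This includes the unweighted graph and the fixed-trace and bounded-trace blocks of [8]. It also includes the rank-one projectors. Their cubic equation at $d=\infty$ thus has no counterpart of the form (1.3) at any finite $d$.

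For GOE or GUE blocks with off-diagonal variance $1/d$, Gaussian concentration gives $\operatorname{Prob}(\|X\|>C+u)\le e^{-cdu^2}$. The limit $d\to\infty$ at fixed $Z>0$ is therefore light. By Theorem 1, the series begun in [1],

$$f=1+Zx^2+(2Z+2Z^2)x^4+(5Z+12Z^2+5Z^3)x^6+\cdots,$$

is not differentially algebraic for any $Z>0$.

At fixed $d$, Gaussian blocks violate (2.3), and we obtain less. Given $Z$ and $r$, only finitely many $d$ admit a polynomial equation (1.3) of order and total degree at most $r$. Otherwise we could normalize the coefficient vectors of these equations, extract a convergent subsequence, and obtain an equation at $d=\infty$.

### 5.2 Scalar weights with a Gaussian tail

Define a probability density on $(0,\infty)$ by

$$q(y)=\frac1{\mathcal N}\left[\frac{\mathbf 1_{y<1}}{y\,\big(\pi^2+\log^2(1/y-1)\big)}+\frac{e^{-y}}{(1+y)^2}\right], \tag{5.1}$$

where $\mathcal N$ is the normalizing constant.

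**Theorem 3.** *There is $Z_0>0$ with the following property. For $d=1$ and each $0<Z\le Z_0$ there is a law of $X>0$, with $\langle e^{X^2}\rangle<\infty$, whose spectral measure is*

$$\rho=(1-\varepsilon)\delta_0+\varepsilon\,|\lambda|\,q(\lambda^2)\,d\lambda,\qquad \varepsilon=2-\frac{2\omega+\omega^2}{Z},\quad\omega e^\omega=Z. \tag{5.2}$$

*Every word of $S_1$ has positive weight, and $f$ satisfies an equation (1.3) with polynomial coefficients.*

Let $T$ now be a finite tree with $l\ge1$ edges and matching number $m(T)$. Give its edges the weights $\sqrt{w_e}$, where the $w_e$ are independent with density $\nu$. The tree has exactly $m(T)$ positive eigenvalues. Let $N_T(\nu)$ be the expected counting measure of their squares. The density (5.1) is chosen to make the following bound hold.

**Lemma 4.** *There is an absolute constant $C$ such that $N_T(q)\le C^l\,q(y)\,dy$.*

*Proof of Theorem 3.* For $Z<1$ the Poisson tree is finite, and given its unrooted shape the root is uniform. Let $p_T$ be $2/(l+1)$ times the probability of the shape $T$. If $X^2$ has density $\nu$, the law of $\lambda^2$ is

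$$(1-\varepsilon)\delta_0+\sum_Tp_TN_T(\nu),\qquad\varepsilon=\sum_Tp_T\,m(T). \tag{5.3}$$

The number $\varepsilon$ does not depend on $\nu$. It is the limiting fraction of vertices covered by a maximum matching, and its value in (5.2) is due to Karp and Sipser [20].

The single edge contributes $p\,\nu$, with $p=Ze^{-2Z}$. The trees with $l$ edges satisfy

$$\sum p_T\le e^{-Z(l+1)}\frac{(Z(l+1))^l}{(l+1)!}\le e^{l+1}Z^l .$$

On the probability densities $\nu\le2q$, which form a closed subset of $L^1$, define

$$\Psi(\nu)=q+\frac1p\sum_{T:\ l\ge2}p_T\big(m(T)\,q-N_T(\nu)\big).$$

The function $\Psi(\nu)$ has integral one. Lemma 4 gives $N_T(\nu)\le(2C)^lq$, so $|\Psi(\nu)-q|\le O(Z)\,q$. Moreover

$$\|N_T(\nu)-N_T(\nu')\|_1\le l^2\|\nu-\nu'\|_1,$$

so $\Psi$ has Lipschitz constant $O(Z)$. For small $Z$ it is a contraction of this set into itself. At its fixed point the sum in (5.3) equals $\varepsilon q$, which is (5.2). Also $\langle e^{X^2}\rangle\le2\int e^yq\,dy<\infty$.

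It remains to compute $f$. The first term in the bracket of (5.1) has Stieltjes transform $1+1/(\zeta\log(1-1/\zeta))$, as one checks from the jump across $(0,1)$. This is Schröder's integral for the Gregory coefficients. The moments $\beta_n$ of the second term obey $\beta_{n+2}+2\beta_{n+1}+\beta_n=n!$. With $t=x^2$,

$$f=1-\varepsilon+\frac{\varepsilon}{\mathcal N}\left[\frac1t+\frac1{\log(1-t)}+\frac{\beta_0+(2\beta_0+\beta_1)t+t^2E(t)}{(1+t)^2}\right].$$

Here $E=\sum n!\,t^n$ solves $E=1+tE+t^2E'$. Hence $f$ satisfies an equation with polynomial coefficients. ∎

By rescaling $X$, condition (2.3) can be met for all $s$ up to any prescribed bound. The words "for every $s$" are therefore needed in Theorems 1 and 2.

The density (5.2) is explicit, but the law of the weights is given only as a fixed point. Larger $Z$ can be reached with $d\ge Z/Z_0$, by placing the scalar weight at a uniformly chosen diagonal position of the block. The matrix then splits into $d$ scalar ensembles of average degree $Z/d$.

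### 5.3 Projectors on a tensor product

The second example is fully explicit. Let $u$ be uniform on the unit sphere of $\mathbb R^m$. Let $P$ be $uu^t\otimes1$ or $1\otimes uu^t$, with probability $1/2$ each, acting on $\mathbb R^m\otimes\mathbb R^m$. With an independent Haar matrix $O\in O(m^2)$, put

$$X=\begin{pmatrix}0&PO\\O^tP&0\end{pmatrix},\qquad d=2m^2,\qquad Z=2m,\qquad m\to\infty. \tag{5.4}$$

Here $\|X\|=1$ and $Z\langle e^{sX^2}-1\rangle=2(e^s-1)$, so (2.3) holds.

**Theorem 4.** *For (5.4), the weight of $X_1^2X_2^2X_1^2X_2^2$ is at least $1$ for every $m$. The moments converge, and*

$$f=\Omega(x^2f),\qquad\Omega(t)=\sum_{n\ge0}t^n\sum_{k=0}^n\binom nkC_kC_{n-k}. \tag{5.5}$$

*In particular, $f$ satisfies an equation (1.3) with polynomial coefficients.*

*Proof.* With probability $1/2$, the projectors $P_1,P_2$ act on different factors, and then $\operatorname{tr}(P_1P_2)^2=1$. All contributions to the weight are non-negative, so it is at least $Z^2/(2d)=1$.

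The matrices $R_\pi$ and $W$ of section 2.2 are block diagonal. Denote their halves by $R_\pi^\pm$ and $W^\pm$, and let $\tau$ now be normalized on $\mathbb R^{m^2}$. Put $r_\pi^\pm=\langle\tau R_\pi^\pm\rangle$. By (2.8) and (2.9), the norms $\|R_\pi\|_p$ and $\|W\|_p$ are bounded in $m$ for each $p<\infty$. Constants below may depend on $\pi$.

Add an independent child to the root. Each factor of $R_\pi^-$ in (2.6) changes by a matrix of rank at most $m$, with bounded $L^p$ norms. The change $\Delta$ of $R_\pi^-$ thus has rank $O(m)$ and $\|\Delta\|_4=O(1)$. By Hölder's inequality,

$$|\tau\Delta|\le Cm^{-3/4}(\tau|\Delta|^4)^{1/4}.$$

The Poincaré inequality for Poisson processes [21] gives

$$\operatorname{Var}(\tau R_\pi^-)\le Z\langle|\tau\Delta|^2\rangle=O(m^{-1/2}).$$

Next, $\Phi(R_\pi)^+-r_\pi^-W^+$ is a Poisson sum of independent copies of the centered matrix

$$Y=P\,(OR_\pi^-O^t-r_\pi^-)\,P .$$

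For fixed $R$, each entry of $O(R-\tau R)O^t$ in an orthonormal basis has mean square at most $Cm^{-2}\tau|R|^2$. Since $P$ has rank $m$,

$$\|\Phi(R_\pi)^+-r_\pi^-W^+\|_2^2=Z\langle\tau|Y|^2\rangle\le\frac Cm+4\operatorname{Var}(\tau R_\pi^-)\to0 .$$

Equation (2.6) and Hölder's inequality now give

$$r_\pi^+=\langle\tau(W^+)^j\rangle\,r_{\pi_1}^-\cdots r_{\pi_j}^-+o(1). \tag{5.6}$$

We have $W^+=W_1\otimes1+1\otimes W_2$, where $W_1,W_2$ are independent sums of Poisson$(m)$ projectors $uu^t$. The Marchenko–Pastur theorem [22], together with the bound (2.9), shows that the $k$-th normalized moment of each tends to $C_k$. Hence $\langle\tau(W^+)^j\rangle$ tends to the $j$-th coefficient of $\Omega$.

After reordering, $A$ has zero diagonal blocks and off-diagonal blocks $B,B^t$, with $B$ square. Since $\operatorname{tr}(BB^t)^n=\operatorname{tr}(B^tB)^n$, the sums of $r_\pi^+$ and of $r_\pi^-$ over paths of length $2n$ both equal $\mu_{2n}$. Summing (5.6) and using induction on $n$ proves the convergence and (5.5).

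Finally, the exponential generating function of the coefficients of $\Omega$ is the square of that of the Catalan numbers. So these coefficients obey a linear recursion with polynomial coefficients, and $\Omega$ solves a linear differential equation. Equation (5.5) is (3.1) in the variable $x^2$, with $a=\Omega-1$, and the argument following (3.1) gives the equation for $f$. ∎

As a check, (5.5) gives $\mu_2,\mu_4,\mu_6,\mu_8=2,10,66,500$. The non-crossing walks alone give $2,10,66,498$. The difference comes from the two crossing words of length eight listed in [1].

## 6. Conclusions

For light invariant ensembles, one crossing term of the eighth moment decides between two cases. If it vanishes, all crossing terms vanish, and the non-crossing transform gives the resolvent from the moments of a single block. If it does not, the resolvent satisfies no algebraic differential equation. The GOE and GUE ensembles of infinite dimension are in the second case for every $Z>0$.

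Crossing walks are compatible with an exact solution once Gaussian tails are admitted, or once invariance is dropped and $Z$ diverges.

The case of Gaussian blocks of a given finite dimension remains open. The results also do not exclude descriptions by integral or difference equations.

## 7. Appendix

### Proof of Lemma 3

Choose $F$ of least total degree $p$ in its last $r+1$ variables $Y_0,\dots,Y_r$. Rescale $t$ so that the Taylor coefficients of $F$ are bounded. By minimality, the series

$$\frac{\partial F}{\partial Y_j}(t,y,\dots,\vartheta^ry)=\sum_ib_{ij}t^i$$

are not all zero. Among the pairs with $b_{ij}\ne0$, take those that maximize $j-i$. Among these, let $(v,J)$ be the one with the largest $i$.

If $n\to\infty$ and $n^\sigma\le Q=o(n)$, every other pair with $b_{ij}\neq0$ satisfies

$$n^{j-J}Q^{v-i}\to0. \tag{7.1}$$

For $i\le v$ this follows from $j-J\le i-v$ and $Q=o(n)$. For $i>v$ it follows from $Q\ge n^\sigma$ and

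$$j-J\le\min(r,\,i-v-1)\le\frac r{r+1}(i-v).$$

Suppose the conclusion fails. For $0<h\le1$, let $H\ge1$ be the least number such that

$$|y_n|\le M_n:=\prod_{k=1}^n(Hk^\sigma+hk)\qquad\text{for all }n.$$

Only finitely many of these inequalities restrict $H$, because $|y_n|\le h^nn!$ for large $n$. Let $h\to0$. Then $H\to\infty$, since otherwise $|y_n|\le C^nn!^\sigma$. For small $h$, the equality $|y_n|=M_n$ thus holds at some $n=n(h)\ge1$.

From $H\le|y_n|^{1/n}$ we get $n\to\infty$. From $H(n/e)^\sigma\le|y_n|^{1/n}=o(n)$ we see that $Q=Hn^\sigma+hn$ satisfies $n^\sigma\le Q=o(n)$. Also $M_{n+k}\sim M_nQ^k$ for each fixed integer $k$.

Fix an integer $L$ with $\sigma L>(r+1)p+v$. The coefficient of $t^{n+v}$ in the equation is a sum of $O(n^p)$ terms

$$c\prod_an_a^{j_a}\,y_{n_a},\qquad |c|\le C,\quad j_a\le r,\quad\sum_a n_a\le n+v,$$

each with at most $p$ factors. For large $n$, at most one index of a term exceeds $n-L$. By (7.1), the terms that have such an index add up to

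$$\sum_j\sum_{i<v+L}b_{ij}(n+v-i)^j\,y_{n+v-i}=\big(b_{vJ}+o(1)\big)\,n^Jy_n. \tag{7.2}$$

In the other terms $\prod_aM_{n_a}\le M_{n-L}M_{L+v}$, because $M_k$ is increasing and log-convex with $M_0=1$. Now

$$M_{L+v}=O(H^{L+v}),\qquad M_{n-L}=O\big(M_nH^{-L}n^{-\sigma L}\big),\qquad H\le n.$$

Their total is therefore $O(n^{(r+1)p+v-\sigma L})M_n=o(M_n)$. This cannot cancel (7.2), which is a contradiction. ∎

### Proof of Lemma 4

As in Wegner's estimate [23], we exchange one weight for the eigenvalue. The point is to choose the right edge. Put $G(y)=ye^yq(y)$. Then $\int G\,dy/y<\infty$ and, up to constant factors,

$$G(y)\asymp\frac1{1+\log^2y}\quad(y\le1),\qquad G(y)\asymp\frac1y\quad(y\ge1). \tag{7.3}$$

The squares of the positive eigenvalues are the roots of

$$\mathcal P(y)=\sum_{\text{matchings }M}(-1)^{|M|}\,y^{m(T)-|M|}\prod_{e\in M}w_e .$$

Their sum is $\sum_ew_e$. They are simple for almost all weights: the discriminant is nonzero when the weights are supported on a maximum matching and are distinct there.

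Let $y$ be a simple root, with real unit eigenvector $\psi$ for the eigenvalue $\sqrt y$. For an edge $e=uv$ and a vertex $v$, put

$$\phi_e=\frac{\partial\log y}{\partial\log w_e}=2\sqrt{w_e/y}\;\psi_u\psi_v,\qquad\phi_v=\sum_{e\ni v}\phi_e=2\psi_v^2 .$$

The $\phi_v$ sum to $1$ on each of the two colour classes of $T$. Hence $\sum_e\phi_e=1$. Also $|\phi_e|\le1$, because $\pm\phi_e$ is the difference of the sums of $\phi_v$ over the two colours on one side of $e$.

From $\phi_e^2=(w_e/y)\phi_u\phi_v$ we obtain $w_e\ge y\phi_e^2$ and

$$\Big|\sum_e\phi_e\log w_e-\log y\Big|=\Big|2\sum_e\phi_e\log|\phi_e|-\sum_v\phi_v\log\phi_v\Big|\le2l. \tag{7.4}$$

We claim that some edge satisfies

$$G(w_e)\le Cl^3\,|\phi_e|\,G(y). \tag{7.5}$$

If $\log y\ge-4l$, take an edge with $\phi_e\ge1/l$. Then $w_e\ge y/l^2$, and (7.3) gives $G(w_e)\le C\min(1,l^2/y)\le C'l^2G(y)$.

If $\log y<-4l$, then (7.4) gives an edge with $|\phi_e\log w_e|\ge|\log y|/(2l)$. Hence $G(w_e)\le C/\log^2w_e\le C'l^2\phi_e^2G(y)$. This proves (7.5).

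Since $\sum_ew_e\ge y$, the joint law of the weights satisfies

$$\prod_eq(w_e)\,dw_e\le e^{-y}\prod_eG(w_e)\frac{dw_e}{w_e}.$$

Apply (7.5), and sum over the $l$ possible choices of the edge. For a given edge $e$, fix the other weights and change variable by $|\phi_e|\,dw_e/w_e=dy/y$.

The polynomial $\mathcal P$ is affine in $w_e$, with nonzero slope wherever $\phi_e\ne0$. So each value of $y$ arises at most once, counting all roots together. Integration over the other weights gives

$$N_T(q)\le Cl^4\Big(\int G(w)\,\frac{dw}w\Big)^{l-1}e^{-y}G(y)\frac{dy}y\le C'^{\,l}\,q(y)\,dy .\qquad∎$$
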